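# ON THE ESTIMATORS TOWARDS WHICH MINIMAX SHRINKAGE IS POSSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $X\sim N_p(\theta,I)$, $p\ge3$, let the loss be squared error, and let $\hat\theta_0$ be a given estimator. We ask whether some estimator $X+a(X)(\hat\theta_0-X)$ other than $X$ is minimax, where the weight $a$ may be any non-negative measurable function. Suppose that $\hat\theta_{0i}=X_i-\psi(X_i)$, with $\psi$ odd, locally bounded, and eventually non-negative, monotone and Lipschitz. Then the answer is yes exactly when $\int^\infty\psi^{1-p}<\infty$. For the posterior mean or mode under the prior $\exp(-\lambda\sum|\theta_i|^q)$, $q\ge1$, this reads $1/p+1/q<1$. For least squares with a fixed, finite, convex, piecewise linear penalty, such as the lasso, the answer is no in every dimension. For an i.i.d. symmetric log-concave prior, minimax shrinkage towards the Bayes estimator is either impossible for all $p$ or retains asymptotically the whole Bayes gain. The negative results concern the risk itself, not an unbiased estimate of it.*

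AMS subject classifications: 62 C 20, 62 J 07, 62 F 15

Key words: minimaxity, shrinkage estimators, random pivot, Bayes estimators, lasso, extremal length

## 1. Introduction

Let $X\sim N_p(\theta,I)$, with $p\ge3$ throughout, and let

$$R(\theta,d)=E_\theta\|d(X)-\theta\|^2 .$$

An estimator is minimax if and only if its risk never exceeds $p$. Given a Borel estimator $\hat\theta_0$, called the pivot, put $D(x)=x-\hat\theta_0(x)$ and consider

$$d(X)=X-a(X)D(X),\qquad a:\mathbb R^p\to[0,\infty)\ \text{Borel}.\tag{1.1}$$

**Definition 1.1.** The pivot *admits shrinkage* if some estimator (1.1) is minimax and is not almost everywhere equal to $X$.

Sengupta (1991) studied weights of the form $r(\frac12\|D\|^2)/\|D\|^2$. He showed that a smooth pivot admits shrinkage if, besides a moment condition, the symmetrized Jacobian $A$ of $D$ is non-negative definite and

$$\operatorname{tr}A>2\lambda_{\max}(A)+\epsilon\quad\text{everywhere, for some }\epsilon>0.\tag{1.2}$$

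He remarked that Bayes estimators too close to $X$ cannot serve as pivots. However, the failure of a sufficient condition leaves open that a better weight would succeed. We therefore ask which pivots admit shrinkage with *some* weight.

The closest results also concern particular weights. Bock (1982) and Kuriki and Takemura (2000) shrink towards projections on convex sets. Zhou and Hwang (2005) take $D_i=\operatorname{sgn}(x_i)|x_i|^{q-1}$, $1<q\le2$, and $a=c/\sum|x_j|^q$. They characterize the minimax constants $c$ and show that such constants exist if $p>q/(q-1)$. Maruyama (2014) finds further weights in the same range. To our knowledge, all weights at once have not been excluded for any of the nonlinear pivots considered below.

The difficulty is that a minimax estimator need not satisfy the differential inequality of Stein (1981). Only a Gaussian average of that inequality must hold, and $a$ may be discontinuous or unbounded. We work instead with the bias, which is smooth, and show that its integral curves are forced to follow $D$ approximately.

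Section 2 gives an exact integral test for coordinatewise pivots and an impossibility theorem for piecewise linear penalties. Both come from conditions that apply to general pivots. Section 3 treats Bayes pivots. Weights that change sign are not considered.

## 2. Pivots that admit shrinkage

The proofs for this section are in the appendix.

**Theorem 2.1.** *Let $\hat\theta_{0i}(x)=x_i-\psi(x_i)$, where $\psi$ is odd, Borel and locally bounded. Suppose that $\psi$ is non-negative, monotone and Lipschitz on some half-line $[u_0,\infty)$. Then $\hat\theta_0$ admits shrinkage if and only if*

$$\int^\infty\frac{du}{\psi(u)^{p-1}}<\infty.\tag{2.1}$$

*In that case there is a weight with values in $[0,1]$ for which the risk is less than $p$ everywhere.*

**Theorem 2.2.** *Let $H(\eta)=\max_{1\le j\le N}(k_j'\eta+c_j)$, with fixed $k_j\in\mathbb R^p$ and $c_j\in\mathbb R$. Then*

$$\hat\theta_0(x)=\arg\min_\eta\{\tfrac12\|x-\eta\|^2+H(\eta)\}$$

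*does not admit shrinkage, whatever the dimension.*

We now state the general conditions. Suppose first that $D$ is Lipschitz, and let $\varphi_t$ be the flow of $\dot x=D(x)$. Fix a bounded Borel version of $\operatorname{div}D$ and put

$$W_t(x)=\exp\int_0^t\operatorname{div}D(\varphi_sx)\,ds,\qquad \Omega(x)=\int_0^\infty\frac{\|D(\varphi_tx)\|^2}{W_t(x)}\,dt.\tag{2.2}$$

By Liouville's formula, $W_t$ is almost everywhere the Jacobian determinant of $\varphi_t$.

**Proposition 2.1.** *Let $D$ be Lipschitz. Let $S$ be a Borel set with $\varphi_t(S)\subset S$ for $t\ge0$, such that $\|\varphi_tx\|\to\infty$ and $\Omega(x)<\infty$ for $x\in S$. Take $b=0$, or any $b\ge0$ if $\operatorname{div}D\ge0$ on $S$. Then $g=1_SD/(b+\Omega)$ satisfies*

$$R(\theta,X-cg)\le p-c(2-c)E_\theta\|g\|^2,\qquad 0<c\le2.\tag{2.3}$$

*In particular, the pivot admits shrinkage if $S$ has positive measure.*

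For $D(x)=x$ we have $\Omega=\|x\|^2/(p-2)$, so that $X-D/\Omega$ is the James–Stein estimator. Condition (1.2) makes the integrand of $\Omega$ decay exponentially and gives $\Omega\le\|D\|^2/\epsilon$. The proposition asks only that the integral converge.

For the necessary condition, put

$$h(u)=\{\log(e+u)\}^{2/3}.$$

A *pseudo-orbit* is a $C^1$ curve $z:[0,\infty)\to\mathbb R^p$ such that $\|z(t)\|\to\infty$ and

$$\dot z(t)\in\overline{\operatorname{conv}}\,\{D(y):\|y-z(t)\|\le h(\|z(t)\|)\}\quad\text{for all }t.\tag{2.4}$$

For $f\ge0$ write $f^*(x)=\sup_{\|y-x\|<1}f(y)$.

**Proposition 2.2.** *Let $D$ be Borel with $\|D(x)\|\le C(1+\|x\|)$, and suppose that the pivot admits shrinkage. Then for every Borel $f\ge0$ with $f^*\in L^2(\mathbb R^p)$ there is a pseudo-orbit with*

$$\int_0^\infty f(z)\|\dot z\|\,dt<\infty .$$

**Corollary 2.1.** *Let $D$ be Borel with at most linear growth. Let $\mathcal L$ be a finite union of lines through $0$, and let $w\ge1$ be nondecreasing with $\int^\infty w^{1-p}=\infty$. If every pseudo-orbit satisfies*

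$$\operatorname{dist}(z(t),\mathcal L)=O(w(\|z(t)\|)),$$

*with a constant that may depend on the curve, then the pivot does not admit shrinkage.*

**Remark 1.** The differential inequality for the bias used in Proposition 2.2 goes back to Hodges and Lehmann (1951) and Stein (1956). The link between inadmissibility and escape to infinity is due to Brown (1971). Testing curves against square integrable functions is the method of Fuglede (1957). The flow and shell arguments are modelled on the criteria of Lyons (1983) and Nash-Williams (1959). Proposition 2.1 solves a Riccati equation along each orbit, as DasGupta and Strawderman (1997) do in the radial case. We do not claim that the two propositions match for every pivot.

**Remark 2.** The negative results also hold for weights that depend on a further statistic, independent of $X$ and with a law free of $\theta$, such as a variance estimator. Averaging over that statistic preserves the form (1.1) and does not increase the risk.

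### 2.1. Some examples

**Example 1.** For soft thresholding, $\psi$ is eventually constant. For hard thresholding and SCAD it is eventually zero. With fixed tuning constants, none of these admits shrinkage.

For $\psi(u)=\operatorname{sgn}(u)|u|^{q-1}$, $1\le q\le2$, condition (2.1) is $(p-1)(q-1)>1$. Thus no non-negative weight extends the range of dimensions found by Zhou and Hwang. The test also decides the boundary: if $\psi(u)=u^{1/(p-1)}(\log u)^\gamma$ for large $u$, shrinkage is possible exactly when $\gamma>1/(p-1)$.

**Example 2.** Theorem 2.2 covers the fused lasso, trend filtering and SLOPE. It also covers the lasso with an arbitrary design matrix $Z$ of rank $p$ under prediction loss. There $X$ is the least squares fit, and $H(\eta)=\lambda\min\{\|\beta\|_1:Z\beta=\eta\}$ on the column space of $Z$.

The hypotheses matter. For $H(\eta)=\lambda\|\eta\|$ the James–Stein estimator has the form (1.1). The truncated estimator of Stein (1981) is minimax and shrinks towards soft thresholding at a data-dependent level.

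**Example 3.** Let the pivot be the projection on a bounded polytope. In the interior of the region projected on the relative interior of a face of codimension $m\ge3$, we have $D(\varphi_tx)=e^tD(x)$ and $W_t=e^{mt}$. Hence $\Omega=\|D\|^2/(m-2)$, which gives an estimator of the kind considered by Bock (1982). Vertices have $m=p$. So the constrained lasso admits shrinkage, although the penalized lasso does not.

**Example 4.** We record $\Omega$ for a coordinatewise pivot. Let $\psi$ be odd, nondecreasing, $L$-Lipschitz and positive on $(0,\infty)$. Put

$$T(u)=\int_1^u\frac{dy}{\psi(y)},\qquad \mu=\psi\circ T^{-1},\qquad j_t(u)=\frac{\mu(T(u)+t)}{\mu(T(u))}.$$

The map $T$ takes $(0,\infty)$ onto $\mathbb R$, and the flow adds $t$ to each $T(|x_i|)$. If no coordinate of $x$ vanishes, then $W_t(x)=\prod_ij_t(|x_i|)$ and

$$\Omega(x)=\int_0^\infty\sum_i\psi(x_i)^2j_t(|x_i|)\prod_{k\ne i}j_t(|x_k|)^{-1}\,dt.\tag{2.5}$$

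Since $0\le(\log\mu)'\le L$,

$$1\le j_t(u)\le e^{Lt},\qquad e^{-L|T(u)|}\le j_t(u)\frac{\mu(0)}{\mu(t)}\le e^{L|T(u)|}.\tag{2.6}$$

Thus $\Omega(x)$ is finite exactly when $\int_0^\infty\mu^{2-p}dt=\int_1^\infty\psi^{1-p}du$ is finite.

## 3. Bayes estimators as pivots

Let the $\theta_i$ be independent with density proportional to $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even, convex and not constant. Write $V'$ for the right derivative.

**Theorem 3.1.** *Under this prior, the posterior mean admits shrinkage if and only if*

$$\int^\infty V'(u)^{1-p}\,du<\infty.\tag{3.1}$$

*The same holds for the posterior mode. For $V(u)=\lambda|u|^q$, with $\lambda>0$ and $q\ge1$, the condition is $1/p+1/q<1$.*

**Proof.** Work in one coordinate. Let $\eta(x)$ be the posterior mode, and put

$$\psi_0(x)=x-\eta(x),\qquad \psi(x)=x-E(\theta|x).$$

As $\psi_0(x)\in\partial V(\eta(x))$, the function $\psi_0$ is odd, nondecreasing and 1-Lipschitz.

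The posterior density is proportional to $e^{-Q}$, where $Q'(u)(u-\eta)\ge(u-\eta)^2$. Integration by parts gives

$$E\{(\theta-\eta)^2|x\}\le E\{Q'(\theta)(\theta-\eta)|x\}=1.$$

Hence $|\psi-\psi_0|\le1$ and $\psi'=1-\operatorname{Var}(\theta|x)\in[0,1]$. Theorem 2.1 therefore applies to both functions, and gives the same answer for both.

For $x>0$ we have $0\le\eta\le x$. Distinguishing the cases $\eta\le x/2$ and $\eta>x/2$, we find

$$\min\{x/2,\,V'(x/2)\}\le\psi_0(x)\le V'(x).$$

Since $p\ge3$, condition (2.1) for $\psi_0$ is equivalent to (3.1). ∎

Polynomial tails lead to a negative answer.

**Proposition 3.1.** *Let the $\theta_i$ be i.i.d. from a scale mixture of centered normal laws. Suppose that the marginal density $m$ of $X_1$ is regularly varying at infinity with negative index, as for Student and horseshoe priors of fixed scale. Then the posterior mean admits shrinkage in no dimension.*

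**Proof.** Write $m(x)=F(s)$ with $s=x^2/2$. Then $F$ is completely monotone and regularly varying with some index $-\beta<0$. Two applications of the monotone density theorem give

$$F'/F\sim-\beta/s,\qquad F''/F\sim\beta(\beta+1)/s^2 .$$

So $\psi=-m'/m=-xF'/F$ is positive for $x>0$, and

$$\psi'=-F'/F-2s\{F''/F-(F'/F)^2\}\sim-\beta/s.$$

Thus $\psi$ is eventually decreasing and Lipschitz, and (2.1) fails. ∎

**Remark.** Under a condition of type (1.2), Sengupta (1991, Theorem 3.2) singles out the Bayes estimator as the best pivot. For the priors of Proposition 3.1, and for the Laplace prior, minimax shrinkage towards it gains nothing, whereas shrinkage towards $0$ always lowers the Bayes risk.

### 3.1. A zero–one law for optimal shrinkage

Fix $V$ as in Theorem 3.1 and take the posterior mean as pivot. In this subsection $E$ refers to the marginal law of $X$. Since $\psi=-m'/m$, integration by parts gives $E\psi'(X_1)=E\psi(X_1)^2$. Call this number $\mathcal I$. The Bayes estimator has Bayes risk $p-p\mathcal I$.

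Let $r(d)$ denote Bayes risk, and define

$$e_p=\sup\Big\{\frac{p-r(d)}{p\mathcal I}:\ d\text{ is minimax and of the form (1.1)}\Big\}\in[0,1].$$

**Theorem 3.2.** *If $V'(u)\ge u^\delta$ for some $\delta>0$ and all large $u$, then $e_p\to1$ as $p\to\infty$, and the estimators $X-D/\Omega$ attain this limit. Otherwise $e_p=0$ for every $p$.*

**Proof.** If (3.1) holds for some $p$, monotonicity gives $uV'(u)^{1-p}\to0$, so that such a $\delta$ exists. This proves the second assertion.

Now suppose that $\delta$ exists. By the proof of Theorem 3.1, $\psi$ also grows at least like a positive power. The posterior at $x=0$ is the standard normal law reweighted by a nonconstant nonincreasing function of $|\theta|$, so its variance is less than $1$. Hence $\psi'(0)>0$, and $\psi(u)\ge2\kappa u$ on $[0,1]$ for some $\kappa\in(0,\frac12]$.

Example 4 thus applies with $L=1$. For large $p$, Proposition 2.1 with $S=\{x:\text{all }x_i\ne0\}$ shows that $d=X-D/\Omega$ is minimax. By (2.3) and Hölder's inequality,

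$$p-r(d)\ge E\frac{\|D\|^2}{\Omega^2}\ge\frac{(E\|D\|^{2/3})^3}{(E\Omega)^2}.$$

By the law of large numbers and Fatou's lemma, the last numerator is at least $(1-o(1))p\mathcal I$. It remains to show that $E\Omega\to1$.

Put $\xi=|X_1|$. By (2.5),

$$E\Omega=p\int_0^\infty\alpha(t)\beta(t)^{p-1}dt,\qquad \alpha(t)=E\psi(\xi)^2j_t(\xi),\quad \beta(t)=Ej_t(\xi)^{-1}.\tag{3.2}$$

The function $\beta$ is nonincreasing. Since $1\le j_t\le e^t$ and $\partial_tj_t|_{t=0}=\psi'$, we have

$$\alpha(t)\to\mathcal I,\qquad \beta(t)=1-\mathcal It+o(t)\qquad(t\downarrow0).\tag{3.3}$$

The variable $\xi$ has a bounded density and a finite exponential moment. Also $T(u)=o(u)$ at infinity, and $e^{\kappa|T(u)|}\le u^{-1/2}$ on $(0,1]$. Using $0\le(\log\mu)'\le1$ and (2.6), we get

$$\alpha(t)\le\mu(t)E\psi(\xi)e^{\max(T(\xi),0)}\le C\mu(t),\qquad \beta(t)\le Ej_t(\xi)^{-\kappa}\le C\mu(t)^{-\kappa}.$$

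Therefore $\int_0^\infty\alpha\beta^n\,dt\le C_n\int_1^\infty\psi^{-\kappa n}du<\infty$ for some $n$.

For each $\tau>0$, the range $t>\tau$ contributes $O(p\beta(\tau)^{p-1-n})=o(1)$ to (3.2). By (3.3), the upper and lower limits of the contribution of $[0,\tau]$ tend to $1$ as $\tau\downarrow0$. Hence $E\Omega\to1$. ∎

## APPENDIX

Here $\phi$ is the $N_p(0,I)$ density, and $C$ denotes constants that may change from line to line.

**Proof of Proposition 2.1.** Fix a compactly supported $C^1$ function $\zeta$. Let $B$ be an open ball containing its support, and let $B'$ be a ball containing $\varphi_t(B)$ for $0\le t\le1$. For $\epsilon>0$ put

$$F(x)=b+\int_0^\infty\frac{(\|D\|^2+\epsilon1_{B'})(\varphi_tx)}{W_t(x)}\,dt,\qquad a_\epsilon=\frac{1_S}{F}.$$

The function $F$ is positive and finite on $S$, and $a_\epsilon$ is bounded on $B$.

Let $I_t(x)=\int_0^t\|D(\varphi_sx)\|^2W_s(x)^{-1}ds$. For $x\in S$, the identity $W_{t+s}(x)=W_t(x)W_s(\varphi_tx)$ and the inequality $b/W_t(x)\le b$ give

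$$F(\varphi_tx)/W_t(x)\le F(x)-I_t(x).$$

Taking reciprocals,

$$a_\epsilon(\varphi_tx)W_t(x)\ge a_\epsilon(x)+a_\epsilon(x)^2I_t(x).$$

This holds trivially for $x\notin S$. Multiply by $\zeta(\varphi_tx)^2$ and integrate. The left side becomes $\int a_\epsilon\zeta^2$. Subtract it, divide by $t$ and let $t\downarrow0$. With $g_\epsilon=a_\epsilon D$ we obtain the first inequality below, and the second follows from it by Cauchy–Schwarz:

$$\int\|g_\epsilon\|^2\zeta^2\le-2\int\zeta\,g_\epsilon'\nabla\zeta,\qquad \int\|g_\epsilon\|^2\zeta^2\le4\int\|\nabla\zeta\|^2.$$

As $\epsilon\downarrow0$, $a_\epsilon$ increases to $1_S/(b+\Omega)$. The second inequality passes to $g$ by monotone convergence, and then the first by dominated convergence.

Now approximate $\zeta=\phi(\cdot-\theta)^{1/2}$ by smooth cutoffs, with gradients converging in $L^2$. The second inequality gives $E_\theta\|g\|^2<\infty$. The first then gives $E_\theta\|g\|^2\le E_\theta\,g'(X-\theta)$. Expanding the loss yields (2.3). ∎

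**Proof of Proposition 2.2.** Let $X-g(X)$ be minimax, where $g=aD$ is not almost everywhere zero. The triangle inequality gives $E_\theta\|g\|^2\le4p$ for all $\theta$. Hence

$$G(x)=\int g(y)\phi(y-x)\,dy$$

is smooth and bounded, with bounded first derivatives. Its divergence is $\nu(x)=E_x\,g'(X-x)$. Minimaxity means that $2\nu(x)\ge E_x\|g\|^2$, so

$$\nu>0,\qquad 2\nu\ge\|G\|^2\quad\text{everywhere}.\tag{A.1}$$

Let $\Phi_t$ be the flow of $G$. Its Jacobian determinant is $J_t(x)=\exp\int_0^t\nu(\Phi_sx)\,ds$.

*Step 1: decomposition of $G$.* The function $g$ is locally integrable and $D$ is locally bounded. On each shell $n\le\|y\|<n+1$, clip $a$ to an interval $[1/M_n,M_n]$. If the $M_n$ are large enough, the resulting weight $\tilde a$ satisfies $\int\|g-\tilde aD\|\,dy<\infty$.

Let $B_x$ be the ball with center $x$ and radius $\frac12h(\|x\|)$, and put

$$A(x)=\int_{B_x}\tilde a(y)\phi(y-x)\,dy,\qquad v(x)=\frac1{A(x)}\int_{B_x}\tilde a(y)D(y)\phi(y-x)\,dy.$$

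These functions are continuous, $A>0$, and $v(x)\in\overline{\operatorname{conv}}\,D(B_x)$. This construction is where $a\ge0$ is used. By Cauchy–Schwarz, the remainder $\mathcal E=G-Av$ satisfies

$$\|\mathcal E(x)\|\le\int\|g-\tilde aD\|(y)\,\phi(y-x)\,dy+\big\{4p\,P\big(\chi_p^2>\tfrac14h(\|x\|)^2\big)\big\}^{1/2}.$$

Since $h(u)^2/\log u\to\infty$, the last term decays faster than any power of $\|x\|$. Thus $\mathcal E$ is Lebesgue integrable.

*Step 2: almost every orbit escapes, with finite total remainder.* For integrable $F\ge0$, the substitution $y=\Phi_tx$ gives

$$\int\nu(x)\int_0^\infty F(\Phi_tx)\,dt\,dx=\int F(y)\int_0^\infty\nu(\Phi_{-t}y)\,e^{-\int_0^t\nu(\Phi_{-s}y)ds}\,dt\,dy\le\int F.$$

Take $F(y)=\|\mathcal E(y)\|+(1+\|y\|)^{-p-1}$. As $\nu>0$, the integral of $F$ along almost every forward orbit is finite. Such an orbit spends finite time in each ball and has bounded speed. So, for almost every $x$,

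$$\|\Phi_tx\|\to\infty,\qquad \int_0^\infty\|\mathcal E(\Phi_tx)\|\,dt<\infty.\tag{A.2}$$

*Step 3: almost every orbit has finite $f^*$-length.* Let $S_n$ consist of the points of $\{\|x\|\le n\}$ whose forward orbit spends time at most $n$ in that ball. These sets cover almost all of $\mathbb R^p$. After any visit to $S_n$, an orbit spends time at most $n$ in $S_n$, so the same bound holds for the whole two-sided orbit. Therefore

$$\int_{S_n}\int_0^\infty f^*(\Phi_tx)^2J_t(x)\,dt\,dx=\int f^*(y)^2\int_0^\infty1_{S_n}(\Phi_{-t}y)\,dt\,dy\le n\int (f^*)^2.$$

On the other hand, (A.1) gives

$$\int_0^\infty\frac{\|G(\Phi_tx)\|^2}{J_t(x)}\,dt\le2\int_0^\infty\frac{\partial_tJ_t(x)}{J_t(x)^2}\,dt\le2.$$

By Cauchy–Schwarz, for almost every $x$,

$$\int_0^\infty f^*(\Phi_tx)\|G(\Phi_tx)\|\,dt<\infty.\tag{A.3}$$

*Step 4: the pseudo-orbit.* Choose an orbit $x(t)$ satisfying (A.2) and (A.3), and set

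$$z(t)=x(t)+\int_t^\infty\mathcal E(x(s))\,ds.$$

Then $\dot z=A(x)v(x)$ and $z-x\to0$. After discarding an initial segment, $\|z-x\|<1$ and $B_x$ lies in the ball of radius $h(\|z\|)$ about $z$. Since $f^*\in L^2$, $f$ is bounded, and

$$\int f(z)\|\dot z\|\,dt\le\int f^*(x)\|G(x)\|\,dt+\sup f\int\|\mathcal E(x)\|\,dt<\infty.$$

Reparametrize by $\int A(x(t))\,dt$. This leaves the line integral unchanged and gives (2.4). The new time runs over a whole half-line, because the new speed is at most $C(1+\|z\|)$ and $\|z\|\to\infty$. ∎

**Proof of Corollary 2.1.** For $k\ge1$ put

$$w_k=w(2^{k+1}),\qquad b_k=2^kw_k^{1-p},\qquad s_k=b_1+\dots+b_k .$$

The hypothesis on $w$ gives $s_k\to\infty$. By the Abel–Dini theorem, $\sum b_k/s_k=\infty$ and $\sum b_k/s_k^2<\infty$.

Let $f_n$ equal $w_k^{1-p}/s_k$ on each of the sets

$$\{x:2^k\le\|x\|<2^{k+1},\ \operatorname{dist}(x,\mathcal L)\le nw_k\},\qquad k\ge1,$$

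and zero elsewhere. The unit neighborhood of the $k$-th set has volume at most $C_n2^kw_k^{p-1}$. Hence $\int(f_n^*)^2\le C_n\sum b_k/s_k^2<\infty$, and

$$f=\sum_n2^{-n}f_n/\|f_n^*\|_{L^2}$$

has $f^*\in L^2$.

For each pseudo-orbit there is an $n$ such that the curve eventually stays in $\{f_n>0\}$. It crosses every distant shell, and the $k$-th crossing has length at least $2^k$. That crossing contributes at least $b_k/s_k$ to $\int f_n(z)\|\dot z\|\,dt$. So every pseudo-orbit has $\int f(z)\|\dot z\|\,dt=\infty$, and Proposition 2.2 excludes shrinkage. ∎

**Proof of Theorem 2.1.** We may enlarge $u_0$, and take it positive. Let $L$ be the Lipschitz constant on $[u_0,\infty)$.

*Sufficiency.* Under (2.1), $\psi$ is eventually nondecreasing and unbounded, and we may assume $\psi(u_0)>0$. Replace $\psi$ on $[-u_0,u_0]$ by its linear interpolant. This does not change $D$ on the forward invariant set $S=\{\min_i|x_i|>u_0\}$. By Example 4, the orbits in $S$ escape and $\Omega<\infty$ there. Apply Proposition 2.1 with $b=c=1$.

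*Necessity.* Suppose that (2.1) fails. We apply Corollary 2.1 to the lines spanned by the nonzero vectors in $\{0,\pm1\}^p$. For a pseudo-orbit $z$ put

$$y_i=|z_i|,\qquad M=\max_iy_i,\qquad r=2h(M).$$

It suffices to find a function $w$ as in the corollary, depending only on $\psi$ and $p$, such that for each $i$ either $y_i=O(w(M))$ or $M-y_i=O(w(M))$. We specify $w$ only for large arguments, and always have $h=O(w)$.

All statements below refer to large $t$, and those about derivatives hold almost everywhere. We have $r\ge h(\|z\|)$ and $M-3r>u_0+1$. By (2.4) and the oddness of $\psi$,

$$\dot y_i\ \text{ lies between }\ \psi(y_i-r)\ \text{ and }\ \psi(y_i+r)\qquad\text{whenever }y_i-r\ge u_0.\tag{A.4}$$

The same holds for $M$, so $0\le\dot M\le CM$. Since $h'(u)=o(1/u)$, it follows that $0\le\dot r\le\dot M$ and $\dot r\to0$.

Fix $i$ and put $\ell=y_i-r$. If $\ell\le u_0$ for all large $t$, then $y_i=O(h(M))$, as required. Otherwise we start from a late time at which $\ell>u_0$.

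*Case 1: $\psi$ is nonincreasing on $[u_0,\infty)$.* Whenever $\ell>u_0$ and $y_i<M-2r$, (A.4) gives

$$\dot y_i\ge\psi(y_i+r)\ge\psi(M-r)\ge\dot M\ge\dot r.$$

In particular, $\ell$ is nondecreasing while it lies in $(u_0,u_0+1)$, so it never returns to $u_0$. The same inequalities show that $M-y_i-2r$ is nonincreasing while it is positive. Thus $M-y_i=O(r)$, and we take $w=h$.

*Case 2: $\psi$ is nondecreasing and not eventually zero.* We may assume $\psi(u_0)>0$. While $\ell>u_0$ we have $\dot\ell\ge\psi(\ell)-\dot r>0$, so $\ell$ stays above $u_0$. With $U=M+r$ we also have $\dot U\le\psi(U)+\dot r$. Hence

$$\Lambda:=\int_\ell^U\frac{du}{\psi(u)}\qquad\text{satisfies}\qquad\dot\Lambda\le\frac{2\dot r}{\psi(\ell)}.\tag{A.5}$$

Since $\psi(\ell)\ge\psi(u_0)$, this gives $\Lambda=O(r)=o(\log M)$. The Lipschitz condition gives $\psi(U)\le e^{L\Lambda}\psi(\ell)$. Consequently

$$M-y_i\le U-\ell\le\Lambda\psi(U)\le\Lambda e^{L\Lambda}\psi(M).\tag{A.6}$$

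Let $\delta=1/(2p)$. Suppose first that $\psi(u)\ge u^\delta$ for all large $u$. Then $\psi(\ell)\ge e^{-L\Lambda}\psi(M)\ge M^{\delta/2}$, and (A.5) improves to

$$\dot\Lambda\le M^{-1-\delta/2}\dot M.$$

So $\Lambda$ is bounded, and by (A.6) we may take $w=\psi$. Its integral diverges because (2.1) fails.

Otherwise $\psi(u_n)<u_n^\delta$ along a sequence $u_n\to\infty$. Since $\Lambda e^{L\Lambda}=M^{o(1)}$, (A.6) allows $w(u)=u^\delta\psi(u)$. For this choice,

$$\int_{u_n/2}^{u_n}w^{1-p}\ge\tfrac12u_n^{1-2\delta(p-1)}=\tfrac12u_n^{1/p}\to\infty.$$

Corollary 2.1 applies in every case. ∎

**Proof of Theorem 2.2.** Put $K=\operatorname{conv}\{k_1,\dots,k_N\}$ and $\sigma(x)=\max_jk_j'x$. By the optimality condition, $D(y)$ is a convex combination of those $k_j$ that attain the maximum defining $H(y-D(y))$. In particular $D$ takes values in $K$, and is bounded. Every pseudo-orbit therefore satisfies

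$$\dot z\in\operatorname{conv}\{k_j:\ k_j'z\ge\sigma(z)-Ch(\|z\|)\}.\tag{A.7}$$

Translating $z$ changes only the constant, so we assume $z(0)=0$. Then $u(t)=z(t)/t$ lies in $K$, and $h(\|z(t)\|)=O(h(t))$.

We first show that $u$ converges, by a potential argument familiar from fictitious play (Monderer and Shapley, 1996). The function $\gamma(u)=\sigma(u)-\|u\|^2$ is non-negative on $K$. By (A.7),

$$t\frac d{dt}\frac{\|u\|^2}2=u'\dot z-\|u\|^2\ge\gamma(u)-\frac{Ch(t)}t.$$

Hence $\int_1^\infty\gamma(u(t))\,dt/t<\infty$. As $u$ is a Lipschitz function of $\log t$, it follows that $\gamma(u(t))\to0$.

Let $v\in K$ be a zero of $\gamma$, and put $K_v=\operatorname{conv}\{k_j:k_j'v=\sigma(v)\}$. Then $v\in K_v$ and $K_v-v$ is orthogonal to $v$. So $v$ is the point of $K_v$ nearest the origin. There are finitely many sets $K_v$, hence finitely many such zeros. The limit set of $u$ is connected, so $u(t)$ converges to one of them, say $v$.

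From some time $t_0$ on, (A.7) involves only those $k_j$ with $k_j'v=\sigma(v)$. Put

$$P=K_v-v,\qquad y(t)=z(t)-z(t_0)-(t-t_0)v.$$

Then $y=o(t)$. Also $\dot y\in P$, so $y$ lies in the cone generated by $P$. A polytope containing the origin coincides near the origin with the cone it generates. Hence there is $c>0$ with $\max_{\xi\in P}\xi'y\ge c\|y\|$ for all $t\ge t_0$.

For $k\in K_v$, orthogonality gives $(k-v)'y=k'z-v'z+O(1)$. Thus (A.7) implies

$$y'\dot y\ge\max_{\xi\in P}\xi'y-Ch(\|z\|).$$

Whenever $y\ne0$, therefore,

$$\frac d{dt}\|y\|\ge c-\frac{Ch(\|z\|)}{\|y\|}.\tag{A.8}$$

If $v=0$, then $y=z-z(t_0)$ tends to infinity and the right side of (A.8) tends to $c$. This contradicts $y=o(t)$, so $v\ne0$.

Choose $C_1$ so that the right side of (A.8) is at least $c/2$ whenever $\|y\|>C_1h(t)$. Since $h'\to0$, the inequality $\|y\|>C_1h(t)$ persists once it holds at a late time. Then $\|y\|$ would grow linearly, again contradicting $y=o(t)$. Hence

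$$\|z(t)-tv\|=O(h(t))=O(h(\|z(t)\|)).$$

Apply Corollary 2.1 with $w=h$ and a finite union of lines containing all zeros of $\gamma$ in $K$. ∎

## References

Bock, M. E. (1982): Employing vague inequality information in the estimation of normal mean vectors (estimators that shrink to closed convex polyhedra). Statistical Decision Theory and Related Topics III, Vol. 1, Academic Press, New York

Brown, L. D. (1971): Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Statist. 42, 855–903

DasGupta, A. and Strawderman, W. E. (1997): All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown. Ann. Statist. 25, 1208–1221

Fuglede, B. (1957): Extremal length and functional completion. Acta Math. 98, 171–219

Hodges, J. L. and Lehmann, E. L. (1951): Some applications of the Cramér–Rao inequality. Proc. Second Berkeley Symp. Math. Statist. Probab., 13–22

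Kuriki, S. and Takemura, A. (2000): Shrinkage estimation towards a closed convex set with a smooth boundary. J. Multivariate Anal. 75, 79–111

Lyons, T. (1983): A simple criterion for transience of a reversible Markov chain. Ann. Probab. 11, 393–402

Maruyama, Y. (2014): $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302

Monderer, D. and Shapley, L. S. (1996): Fictitious play property for games with identical interests. J. Econom. Theory 68, 258–265

Nash-Williams, C. St. J. A. (1959): Random walk and electric currents in networks. Proc. Cambridge Philos. Soc. 55, 181–194

Sengupta, D. (1991): On shrinkage towards an arbitrary estimator. Statistics & Decisions 9, 81–105

Stein, C. (1956): Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc. Third Berkeley Symp. Math. Statist. Probab. 1, 197–206

Stein, C. (1981): Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151

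Zhou, H. H. and Hwang, J. T. G. (2005): Minimax estimation with thresholding and its application to wavelet analysis. Ann. Statist. 33, 101–125
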